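\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{nas}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ozn}{Definition}[section]
\newtheorem{zau}{Remark}[section]
\newtheorem{pry}{Example}[section]

\newcommand{\TT}{\mathbb T}
\newcommand{\bF}{\mathbf F}
\newcommand{\bff}{\mathbf f}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\textbf{Robust Forecasting of Cointegrated Sequences with Periodically
Stationary Seasonal Increments and an Unknown Cross-Spectrum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A linear functional of finitely many future values of a sequence with periodically stationary seasonal increments is to be forecast from the past of a cointegrated sequence. The cointegration error and the increments are jointly stationary, and their correlation is arbitrary. One of the two is restricted only by its power. The trace of the spectral density of the other is known, or lies in a strip, contamination or $L^1$ class whose lower or nominal density has an integrable logarithm. No rationality or smoothness is assumed, so long memory is allowed. We prove that this game has a value and a unique minimax spectral characteristic. If the characteristic is not zero, the least favourable joint density has rank one and, apart from one degenerate case, both are expressed through three scalar spectral factorizations and finitely many constants. For a single future value of a non-stationary sequence and a cointegration error of bounded power, the minimax error is an explicit finite-dimensional minimum. For one step and a known scalar density we obtain a closed formula, which extends the Kolmogorov--Szeg\H{o} formula to arbitrarily correlated noise of bounded variance.

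\medskip
\noindent\textbf{Keywords:} cointegration, seasonal long memory, unknown cross-spectrum, Kolmogorov--Szeg\H{o} formula, least favourable spectral density, minimax spectral characteristic

\medskip
\noindent\textbf{AMS Subject Classification:} Primary: 60G25, 60G35, Secondary: 62M20, 62C20, 30H10, 93E10

\section{Introduction}

Many economic and environmental series become stationary after an operator
\begin{equation}\label{chi}
\chi(B)=(1-B^{l_1})^{d_1}\cdots(1-B^{l_r})^{d_r}
\end{equation}
is applied to them, where $B$ is the backward shift (see Box and Jenkins \cite{BJ}). The differenced series may still have long memory and periodic covariances. Two such series $\xi$ and $\zeta$ are cointegrated if a combination $\eta=\zeta-\alpha\xi$ is stationary (Engle and Granger \cite{EG}, Hylleberg et al.\ \cite{HEGY}). The past of $\zeta$ can then be used to forecast $\xi$.

The spectra needed for such a forecast are seldom known. Grenander \cite{Gren} proposed to treat prediction as a game against an opponent who chooses the spectrum. Hosoya \cite{Hos} and Franke \cite{Fr} solved games of this kind for observations without noise. Vastola and Poor \cite{VP} reduced causal estimation in uncorrelated noise to a search for least favourable spectra, and found these spectra for filtering in white noise. Further results are surveyed by Kassam and Poor \cite{KP} and Moklyachuk \cite{Mok}. Luz and Moklyachuk \cite{LM} extended the theory to noisy and cointegrated sequences with periodically stationary long memory seasonal increments. They described the least favourable densities by equations which involve the inverse of an infinite matrix built from those same densities.

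The results of \cite{LM} require $\eta$ to be uncorrelated with $\xi$. For cointegrated sequences this is a serious restriction. In an error correction model the deviation $\eta$ drives the later increments, so the two are in general correlated. Moreover, their cross-spectrum cannot be identified from observations of $\zeta$. A robust forecast should therefore allow the opponent to choose the cross-spectrum too.

Less is known about this game. Moustakides and Kassam \cite{MK} treated uncertain correlation between signal and noise for non-causal filters. Zhou, Glover, Bodenheimer and Doyle \cite{ZGBD} computed the largest output power of a fixed system driven by a white input and a dependent input of bounded power. Our Lemma~\ref{lem-risk} is a version of their formula. The accompanying synthesis theory \cite{DZGB} concerns state space models and causal dependence between the inputs. If all inputs are restricted only by power, one arrives at $H^\infty$ estimation, for which Hassibi and Kailath \cite{HK} found explicit optimal levels in several cases. For state space models with Wasserstein uncertainty, Kargin, Hajar, Malik and Hassibi \cite{KHMH} showed that the minimax filter is not rational but depends on a finite-dimensional parameter.

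In this article we solve the forecasting game with an unknown cross-spectrum when one of the sequences $\chi(B)\xi$, $\eta$ has bounded power and the other has its spectral density in a strip with measurable bounds. The simplest case of the result is the following. Let $\xi$ be scalar and $\alpha=1$. Let $\chi(B)\xi$ have a known density $f$ with $\log f\in L^1$, and suppose that $\varphi=f/|\chi|^2$ is not integrable. About $\eta$ we know only that it is jointly stationary with the increments and that $\mathsf E|\eta(0)|^2\le Q$. Write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\lambda$. Then the minimax mean square error of the one-step forecast is
\begin{equation}\label{head}
V=Q+\frac1{\theta^2}\sinh^2\Big(\int t\Big),\qquad t=\arsinh(\theta\sqrt\varphi),
\end{equation}
where $\theta>0$ is the only root of the equation
\begin{equation}\label{headQ}
Q=\frac1{4\theta^2}\Big(\int e^{-2t}-e^{-2\int t}\Big).
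\end{equation}
As $Q\to0$, formula \eqref{head} turns into the Kolmogorov--Szeg\H{o} formula $V=\exp\int\log f$. As $Q\to\infty$, the difference $V-Q$ tends to $(\int\sqrt\varphi)^2\le\infty$.

Section~\ref{s2} defines the sequences and the game. In Section~\ref{s3} the projection method is used to prove that the game has a value and a unique minimax characteristic. Section~\ref{s4} contains the solution. Theorem~\ref{thm-main} treats any period, any operator \eqref{chi} and any finite functional. Apart from two degenerate cases, it reduces the game to finitely many constants. Theorem~\ref{thm-point} determines the constants for the forecast of a single value, and Theorem~\ref{thm-one} proves \eqref{head} and its analogue for stationary sequences. For periods greater than one, all restrictions are imposed on the traces of the spectral matrices.

\section{Cointegrated sequences with periodically stationary increments}\label{s2}

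\subsection{Definition and spectral representation}

Let $\chi$ be the polynomial \eqref{chi} with integer orders, and let $M$ be its degree. The case $\chi=1$ is allowed. A sequence with periodically stationary increments of period $T$ is cut into blocks of length $T$. This gives a sequence $\xi(j)\in\mathbb C^T$ for which $\chi(B)\xi$ is stationary \cite[Section~2]{LM}. Fractional parts of the orders appear as poles or zeros of the spectral density of $\chi(B)\xi$ and need no separate treatment.

\begin{ozn}
The sequences $\xi$ and $\zeta$ are \emph{cointegrated} with coefficient $\alpha\ne0$ if $\chi(B)\xi$ and $\eta=\zeta-\alpha\xi$ are jointly stationary with zero means.
\end{ozn}

The coefficient is known. Dividing $\zeta$ and $\eta$ by it, we assume that $\alpha=1$.

We put $z=e^{-i\lambda}$ and denote by $m$ the normalized Lebesgue measure on the unit circle $\TT$. An integral without a differential is taken with respect to $m$. For vectors, $x\cdot y=\sum x_iy_i$, and $|x|$ is the Euclidean norm.

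The functional to be forecast from $\zeta(-1),\zeta(-2),\dots$ is
\[
A_N\xi=\sum_{j=0}^N\vec a(j)\cdot\xi(j)=A(B)\cdot\xi(N),\qquad
A(z)=\sum_{j=0}^N\vec a(j)z^{N-j}\not\equiv0 .
\]
Put $n=N+1$. A \emph{finite forecast} is $C(B)\cdot\zeta(-1)$, where $C$ is a vector polynomial such that $A-z^nC=\chi E$ for a vector polynomial $E$. This condition removes the initial values of $\xi$ from the error, which equals
\[
E(B)\cdot\chi(B)\xi(N)-C(B)\cdot\eta(N-n).
\]
We call $h=z^nC$ the \emph{spectral characteristic} of the forecast.

We treat two problems together. In each of them $Y$ is the sequence that is restricted only by its power.
\[
\begin{array}{l|cccc}
 & X & Y & (u,v) & (\chi_1,\chi_2)\\ \hline
\text{Problem I} & \chi(B)\xi & -B^n\eta & (E,C) & (\chi,z^n)\\
\text{Problem II} & -B^n\eta & \chi(B)\xi & (C,E) & (z^n,\chi)
\end{array}
\]
In both problems the error is $u(B)\cdot X(N)+v(B)\cdot Y(N)$, where
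\begin{equation}\label{constr}
\chi_1u+\chi_2v=A .
\end{equation}
A polynomial solution $w=(u,v)$ of \eqref{constr} is called a \emph{finite filter}. If $\bF$ is the $2T\times2T$ spectral measure of $(X,Y)$, the mean square error is
\[
\Delta(w;\bF)=\int w^{\top}\,d\bF\,\bar w .
\]
We write $a=|A|^2$, $c=|\chi|^2$, $c_i=|\chi_i|^2$. The conjugates $\bar A$, $\bar\chi_i$ on $\TT$ are regarded as polynomials in $1/z$.

\subsection{Admissible spectra}

Fix $P,Q>0$ and functions $f_-\le f_+$ such that
\begin{equation}\label{ass}
f_->0,\qquad \int f_-\le P,\qquad \log f_-\in L^1,\qquad f_+\in L^1\ \text{ or }\ f_+\equiv\infty .
\end{equation}
These conditions are assumed throughout. Put
\[
\cD=\Big\{f:\ f_-\le f\le f_+,\ \int f\le P\Big\},\qquad S(\omega)=\sup_{f\in\cD}\int\omega f .
\]
Let $F$ and $G$ denote the traces of the diagonal blocks of $\bF$ that belong to $X$ and $Y$. The class $\cM$ consists of all positive semidefinite measures $\bF$ with
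\[
f_-\,dm\le dF\le f_+\,dm,\qquad F(\TT)\le P,\qquad G(\TT)\le Q .
\]
If $f_+\equiv\infty$, the upper bound is void and $F$ may have a singular part. No further condition is imposed on the off-diagonal blocks. The class $\cM$ is convex and weak-$*$ compact.

\begin{ozn}
The \emph{minimax error} is $V=\inf_w\sup_{\bF\in\cM}\Delta(w;\bF)$, where $w$ runs over finite filters. A measure $\bF\in\cM$ is \emph{least favourable} if it maximizes $\Delta(\bF)=\inf_w\Delta(w;\bF)$.
\end{ozn}

The number $V$ does not change if only absolutely continuous measures are admitted, since a singular part can be convolved with an approximate identity. The largest error of a filter is monotone in $F$ and $G$. Hence the trace classes of \cite[Section~4]{LM} are obtained as follows.
\begin{itemize}
\item The restriction on $Y$ is the moment class $\cD_0$.
\item The strip $\cD_V^U$ is the case $f_+\in L^1$. A known density is the case $f_-=f_+$.
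\item The contamination $\cD_\varepsilon$ of a density $f_1$ is the case $f_-=(1-\varepsilon)f_1$, $f_+\equiv\infty$.
\item The neighbourhood $\cD_{1\delta}=\{f:\int|f-f_1|\le\delta\}$ reduces to $f_-=f_1$, $f_+\equiv\infty$, $P=\int f_1+\delta$, because $f$ can be replaced by $\max(f,f_1)$.
\end{itemize}

\subsection{Factorization}

We use standard facts on Hardy spaces \cite{Duren}. Let $\cN$ be the Smirnov class of the disc; for vectors, membership is meant coordinatewise. It is an algebra containing all outer functions, in particular $1/\chi$, and $\cN\cap L^p=H^p$. A nonzero $x\in\cN$ has $\log|x|\in L^1$. For $W>0$ with $\log W\in L^1$, let
\[
[W](z)=\exp\Big(\frac12\int\frac{\tau+z}{\tau-z}\log W(\tau)\,dm(\tau)\Big)
\]
be the outer function with $|[W]|^2=W$. By the theorem of F.~and M.~Riesz, a finite measure that annihilates $z^j$ for all $j\ge0$ has the form $\psi\,dm$ with $\psi\in zH^1$.

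\begin{lema}\label{lem-poly}
Let $\log W\in L^1$, $x\in z^{-i}\cN$, $W\bar x\in z^{-j}\cN$ and $W|x|^2\in L^1$. Then $[W]x$ is a linear combination of $z^{-i},\dots,z^{j}$.
\end{lema}

\begin{proof}
The function $[W]x$ belongs to $z^{-i}H^2$. Its conjugate is $W\bar x/[W]$, which belongs to $z^{-j}H^2$.
\end{proof}

The polynomials $\chi_1,\chi_2$ are coprime, so $e_1\chi_1+e_2\chi_2=1$ for some polynomials $e_1,e_2$. Consequently
\begin{equation}\label{bez}
\chi_1u+\chi_2v=0\quad\Longrightarrow\quad (u,v)=(\chi_2k,-\chi_1k),\quad k=e_2u-e_1v .
\end{equation}

\section{Hilbert space projection method with an unknown cross-spectrum}\label{s3}

\subsection{The largest error of a filter}

A \emph{filter} is a solution $w=(u,v)$ of \eqref{constr} with coordinates in $\cN$. Its spectral characteristic is $h=z^nv$ in Problem I and $h=z^nu$ in Problem II. For $\mu\ge0$ define
\[
\omega=\omega(\mu,w)=\sup_{y\ge0}\big\{(|u|+y|v|)^2-\mu y^2\big\}.
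\]
This function of $(\mu,u,v)$ is convex and lower semicontinuous. We have $\omega\ge|u|^2$, and $\omega<\infty$ implies $|v|^2\le\mu$. If $\mu>0$ and $u\ne0$, then $\omega$ is finite exactly when $|v|^2<\mu$, and in that case
\begin{equation}\label{omega}
\omega=\frac{\mu|u|^2}{\mu-|v|^2},\qquad\text{that is,}\qquad \mu|u|^2+\omega|v|^2=\mu\omega .
\end{equation}
If $\bff$ is a positive semidefinite matrix with block traces $f,g$ and $\omega<\infty$, then
\begin{equation}\label{point}
w^\top\bff\,\bar w\le(|u|\sqrt f+|v|\sqrt g)^2\le\omega f+\mu g .
\end{equation}

Let $\mu_0$ be the largest value of $a$ at the zeros of $\chi_1$ on $\TT$, and $\mu_0=0$ if there are no such zeros. Note that $c_2=1$ at these zeros. Define the convex functional
\[
J(\mu,w)=\mu Q+S(\omega),\qquad \mu\ge\mu_0 .
\]
If $J(\mu,w)<\infty$, then $\omega<\infty$ a.e. Hence $v$ and $\chi_1u$ are bounded, and
\begin{equation}\label{Ah}
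h\in z^nH^\infty,\qquad \bar A\cdot h\in zH^\infty .
\end{equation}

\begin{lema}\label{lem-risk}
For every finite filter $w$ there is $\mu\ge\mu_0$ with $J(\mu,w)\le\sup_{\cM}\Delta(w;\bF)$.
\end{lema}

\begin{proof}
For $x\ge0$ let $\Phi(x)$ be the supremum of $\int(|u|\sqrt f+|v|\sqrt g)^2$ over $f\in\cD$ and $g\ge0$ with $\int g\le x$. The first inequality in \eqref{point} is an equality for $\bff=\gamma\gamma^*$ with $\gamma=(\sqrt f\,\bar u/|u|,\sqrt g\,\bar v/|v|)$, where $0/0$ stands for any unit vector. So $\Phi(Q)\le\sup_\cM\Delta(w;\bF)$.

The integrand is concave in $(f,g)$. Thus $\Phi$ is finite, concave and nondecreasing, and it has a supergradient $\mu\ge0$ at $Q$. For all $f\in\cD$ and integrable $g\ge0$,
\[
\mu Q+\int\big\{(|u|\sqrt f+|v|\sqrt g)^2-\mu g\big\}\le\Phi(Q).
\]
Take $g=y^2f$ with bounded measurable $y$. Monotone convergence gives $J(\mu,w)\le\Phi(Q)$. In particular $|v|^2\le\mu$ a.e., and hence everywhere. Since $|v|^2=a$ at the zeros of $\chi_1$ on $\TT$, we get $\mu\ge\mu_0$.
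\end{proof}

\begin{lema}\label{lem-min}
The functional $J$ attains its minimum.
\end{lema}

\begin{proof}
Along a minimizing sequence the numbers $\mu_j$ are bounded, and $v_j$ and $[f_-]u_j$ are bounded in $H^2$. By Mazur's lemma, suitable convex combinations of the tails of a subsequence converge in norm and a.e. They still form a minimizing sequence, since $J$ is convex. Their limit $(\mu,w)$ consists of a number $\mu\ge\mu_0$ and a filter. Fatou's lemma, applied to each $f\in\cD$, shows that the limit is a minimizer.
\end{proof}

\subsection{Projection for a given spectral measure}

Let $\bF\in\cM$ and $d\bF=\bff\,dm+d\bF_s$, where $\bF_s$ is singular. Denote the block traces of the two parts by $f,g$ and $F_s,G_s$. Then $f\in\cD$. Denote by $\|\cdot\|_{ac}$ and $\|\cdot\|_s$ the corresponding seminorms on $L^2(\bF)$.

Let $w^0$ be the element of least norm in the closure of the set of finite filters. It is orthogonal to $(\chi_2k,-\chi_1k)$ for every vector polynomial $k$. By the Riesz theorem,
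\begin{equation}\label{riesz}
\psi:=(\chi_2I,\,-\chi_1I)\,\bff\,\overline{w^0}\in zH^1,\qquad
(\chi_2I,\,-\chi_1I)\,d\bF_s\,\overline{w^0}=0 .
\end{equation}

Fix a finite filter $w^1$, and let $w$ be any filter with $\|w\|_{ac}<\infty$. By \eqref{bez}, $w-w^1=(\chi_2k,-\chi_1k)$ with $k\in\cN$. Hence $\langle w-w^1,w^0\rangle_{ac}=\int k\cdot\psi=0$, because $k\cdot\psi\in L^1\cap z\cN$. Letting finite filters tend to $w^0$, we also get $\langle w^0-w^1,w^0\rangle_{ac}=0$. Therefore
\begin{equation}\label{pyth}
\|w\|_{ac}^2=\|w^0\|_{ac}^2+\|w-w^0\|_{ac}^2 .
\end{equation}
The same computation applies to any element of $L^2(\bff\,dm)$ that is orthogonal to the differences of finite filters. It shows that $w$ is a limit of finite filters in $L^2(\bff\,dm)$. So in an absolutely continuous model the filter $w$ defines a forecast, which is a mean square limit of finite forecasts and has the error $\|w\|_{ac}^2$.

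In the same way, the second relation in \eqref{riesz} gives $\|w^0\|_s\le\|\tilde w\|_s$ for every continuous solution $\tilde w$ of \eqref{constr} on $\TT$. Take $\tilde w=(\nu'\bar\chi_1A,\,\mu'\bar\chi_2A)/(\nu'c_1+\mu'c_2)$ with $\nu',\mu'>0$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{sing}
\|w^0\|_s^2\le\int\frac{a}{\nu'c_1+\mu'c_2}\,(\nu'\,dF_s+\mu'\,dG_s).
\end{equation}

\begin{lema}\label{lem-chain}
Let $J(\mu,w)<\infty$ and $\omega^*=\esssup\omega$. With the convention $\infty\cdot0=0$,
\begin{equation}\label{chain}
\Delta(\bF)\le\|w\|_{ac}^2+\|w^0\|_s^2
\le\int(\omega f+\mu g)+\omega^*F_s(\TT)+\mu G_s(\TT)\le J(\mu,w).
\end{equation}
\end{lema}

\begin{proof}
By \eqref{point}, $\|w\|^2_{ac}\le\int(\omega f+\mu g)<\infty$, and the first inequality follows from \eqref{pyth}.

Suppose that $F_s=0$. Letting $\nu'\to\infty$ in \eqref{sing}, we obtain
\begin{equation}\label{sing0}
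\|w^0\|_s^2\le\sum_{\tau\in\TT:\ \chi_1(\tau)=0}a(\tau)G_s(\{\tau\})\le\mu G_s(\TT),
\end{equation}
and \eqref{chain} follows.

Suppose that $F_s\ne0$. Then $f_+\equiv\infty$, and any density of mass $F_s(\TT)$ can be added to $f$ without leaving $\cD$. Hence $S(\omega)\ge\int\omega f+\omega^*F_s(\TT)$. This proves the last inequality and shows that $\omega^*<\infty$. By \eqref{constr} and \eqref{point},
\[
a\le(|\chi_1||u|+|\chi_2||v|)^2\le\omega^*c_1+\mu c_2\quad\text{a.e.},
\]
so $a\le\omega^*c_1+\mu c_2$ everywhere. It remains to let $\nu'\downarrow\omega^*$ and $\mu'\downarrow\mu$ in \eqref{sing}.
\end{proof}

\subsection{The saddle point}

The function $\Delta(w;\bF)$ is convex in the finite filter $w$. It is affine and continuous in $\bF$ on the compact convex set $\cM$. By Fan's minimax theorem \cite{Fan}, least favourable measures exist and $V=\max_\cM\Delta(\bF)$. Lemmas \ref{lem-risk}--\ref{lem-chain} now give $V=\min J$.

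Let $\bF$ be least favourable and let $(\mu,w)$ minimize $J$. Then all inequalities in \eqref{chain} are equalities. Suppose that $h\not\equiv0$. Also $h\not\equiv A$, since $\deg A<n$. Hence $u$ and $v$ are nonzero a.e., $\mu>0$, and \eqref{omega} holds a.e. We draw four conclusions.

\emph{The joint density.} Put $D=\mathrm{diag}(\omega I,\mu I)$. By \eqref{omega}, $w^\top D^{-1}\bar w=1$. So the matrix $D-\bar ww^\top$ is positive semidefinite, and its kernel is spanned by $\gamma=D^{-1}\bar w$. Equality in \eqref{point} means that $\Tr\bff(D-\bar ww^\top)=0$. Thus $\bff$ is a multiple of $\gamma\gamma^*$, and comparison of the first block traces gives
\begin{equation}\label{lf}
\bff=\mu\omega p\,\gamma\gamma^*,\qquad \gamma=\Big(\frac{\bar u}{\omega},\frac{\bar v}{\mu}\Big),\qquad
p=\frac f{\mu-|v|^2},\qquad g=\frac{f|u|^2|v|^2}{(\mu-|v|^2)^2}.
\end{equation}
By \eqref{pyth}, $\bff\,\overline{w^0}=\bff\,\bar w=p(\mu\bar u,\omega\bar v)$. So \eqref{riesz} becomes
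\begin{equation}\label{psi}
\psi=p(\mu\chi_2\bar u-\omega\chi_1\bar v)\in zH^1 .
\end{equation}

\emph{The threshold.} Let $\nu\in[0,\infty]$ be the essential supremum of $\omega$ on $\{f<f_+\}$, with $\nu=0$ if this set is null. Then
\begin{equation}\label{thr}
f=f_+\ \text{ a.e. on }\{\omega>\nu\},\qquad f=f_-\ \text{ a.e. on }\{\omega<\nu\}.
\end{equation}
The first statement follows from the definition of $\nu$. If the second failed, some mass of $f$ could be moved within the strip to a set where $\omega$ is larger. Then the last inequality in \eqref{chain} would be strict.

\emph{The singular part.} If $F_s\neq0$, then $0<\nu=\omega^*<\infty$, and we may take $\nu'=\nu$, $\mu'=\mu$ in \eqref{sing}. If $F_s=0$, we use \eqref{sing0}. Equality in \eqref{chain} shows that $\bF_s$ is carried by
\begin{equation}\label{Z}
\{a=\nu c_1+\mu c_2\}\ \text{ if }F_s\ne0,\qquad \{\chi_1=0,\ a=\mu\}\ \text{ if }F_s=0 .
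\end{equation}

\emph{Uniqueness.} Let $(\mu',w')$ be another minimizer with $h'\not\equiv0$. Then $\bff\,\bar w'=\bff\,\bar w$, so $u'=\rho_1u$ and $v'=\rho_2v$ with positive functions $\rho_1,\rho_2$. By \eqref{constr},
\[
(1-\rho_1)\chi_1u+(1-\rho_2)\chi_2v=0 .
\]
If $w'\ne w$, then $\rho_1\neq1$ a.e. The nonzero vectors $\chi_1u$ and $\chi_2v$ are then real multiples of each other. One of them is $h$ and their sum is $A$, so $\bar A\cdot h$ is real and nonzero a.e. This contradicts \eqref{Ah}. Hence $w'=w$, and the formula for $g$ gives $\mu'=\mu$. A minimizer with $h'\equiv0$ is excluded by applying this argument to its midpoint with $(\mu,w)$.

These conclusions prove all but the last part of the next theorem.

\begin{thm}\label{thm-saddle}
Assume \eqref{ass}. In Problems I and II,
\[
V=\max_{\bF\in\cM}\Delta(\bF)=\min_{\mu\ge\mu_0,\;w}J(\mu,w).
\]
The minimizing filter $w$ is unique, and its error is at most $V$ in every absolutely continuous model from $\cM$. If $h\not\equiv0$, then $\mu$ is also unique, and every least favourable measure satisfies \eqref{lf}--\eqref{Z}.

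Conversely, let $J(\mu,w)<\infty$ and $h\not\equiv0$, and let $f\in\cD$ attain $S(\omega)$. If the functions defined by \eqref{lf} satisfy $\int g=Q$ and \eqref{psi}, then $(\mu,w)$ is the minimizer and $\bff\,dm$ is least favourable.
\end{thm}

For the converse, note that $\bff\,dm\in\cM$ and $\|w\|^2_{ac}=J(\mu,w)$. By \eqref{psi}, $w$ is orthogonal to $w'-w$ for every finite filter $w'$, as in the proof of \eqref{pyth}. Hence $V\ge\Delta(\bff\,dm)\ge J(\mu,w)\ge V$.

We call the characteristic $h$ of the minimizing filter the \emph{minimax spectral characteristic}. The case $h\equiv0$, where the observations are ignored, is impossible in Problem I if $\int af_-/c=\infty$. It is impossible in Problem II if $\chi$ does not divide $A$.

\begin{zau}
Nonlinear forecasts cannot guarantee less than $V$. Consider a finite forecast plus any measurable function of the observed increments $\chi(B)\zeta(j)$, $j\le-1$. In the circular Gaussian model with a least favourable measure, conditional expectation coincides with linear projection. So the error of this forecast is at least $V$.
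\end{zau}

\section{Minimax (robust) forecasts in closed form}\label{s4}

\subsection{Least favourable spectral densities in the classes $\cD_V^U$, $\cD_\varepsilon$ and $\cD_{1\delta}$}

Condition \eqref{psi} is a nonlinear Wiener--Hopf equation, since $p$ and $\omega$ depend on the unknown filter. We show that it splits into three equations, each with one scalar weight. Let $h\not\equiv0$, and put
\[
q=\mu c_2-a,\qquad x_0=\mu\bar\chi_2-\bar A\cdot v,\qquad x_1=\bar A\cdot u .
\]
The pair $(au-x_1A,\ av-(\bar A\cdot v)A)$ solves the homogeneous equation in \eqref{bez}. So it equals $(\chi_2x_2,-\chi_1x_2)$ for a vector function $x_2\in z^{-N}\cN$ with $\bar A\cdot x_2=0$. The filter is recovered from these coordinates through the identities
\begin{equation}\label{rec}
au=x_1A+\chi_2x_2,\qquad \chi_2x_0-\chi_1x_1=q .
\end{equation}
Define the weights
\begin{equation}\label{weights}
W_0=\omega,\qquad W_1=\omega c_1+q,\qquad W_2=\omega c_1+\mu c_2 .
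\end{equation}

\begin{lema}\label{lem-split}
Almost everywhere on $\TT$,
\begin{align}
pW_0\bar x_0&=\psi\cdot u,\label{l0}\\
pW_1\bar x_1&=\mu^{-1}q\,(\psi\cdot v)+\chi_1\bar\chi_2\,(\psi\cdot u),\label{l1}\\
pW_2\bar x_2&=a\psi-(\psi\cdot A)\bar A,\label{l2}\\
(\mu-|v|^2)W_1&=|x_0|^2+a|v|^2-|\bar A\cdot v|^2.\label{l3}
\end{align}
\end{lema}

\begin{proof}
By \eqref{psi}, \eqref{constr} and \eqref{omega},
\begin{align*}
\psi\cdot u&=p\big(\mu\chi_2|u|^2-\omega\,\bar v\cdot(A-\chi_2v)\big)=p\omega(\mu\chi_2-A\cdot\bar v)=p\omega\bar x_0,\\
\psi\cdot v&=p\big(\mu\,\bar u\cdot(A-\chi_1u)-\omega\chi_1|v|^2\big)=p\mu(\bar x_1-\chi_1\omega).
\end{align*}
The first line is \eqref{l0}. By \eqref{rec}, $\bar\chi_2\bar x_0=q+\bar\chi_1\bar x_1$. So the right side of \eqref{l1} equals
\[
pq(\bar x_1-\chi_1\omega)+p\omega\chi_1(q+\bar\chi_1\bar x_1)=p(q+\omega c_1)\bar x_1 .
\]
The right side of \eqref{l2} equals $p\big(\mu\chi_2\,\overline{\chi_2x_2}+\omega\chi_1\,\overline{\chi_1x_2}\big)=pW_2\bar x_2$. Finally,
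\begin{align*}
(\mu-|v|^2)W_1&=\mu|A-\chi_2v|^2+(\mu-|v|^2)(\mu c_2-a)\\
&=\mu^2c_2-2\mu\,\mathrm{Re}\,(\chi_2\bar A\cdot v)+a|v|^2,
\end{align*}
which is \eqref{l3}.
\end{proof}

\begin{lema}\label{lem-int}
The functions $p,W_0,W_1,W_2$ are positive a.e. and have integrable logarithms. The functions $p\omega$ and $pW_i|x_i|^2$, $i=0,1,2$, are integrable.
\end{lema}

\begin{proof}
We first check that $x_0\not\equiv0$. In Problem I, $z^nx_0=\mu-\bar A\cdot h$ takes the value $\mu$ at the origin. In Problem II, $x_0\equiv0$ would give $\bar A\cdot h=-q$ by \eqref{rec}. This function is real, so it vanishes by \eqref{Ah}. Then $c|v|^2=|A-h|^2\ge a=\mu c$, which contradicts $|v|^2<\mu$.

The functions $\log f$, $\log|u|$ and $\omega f$ are integrable, and $\omega\ge|u|^2$. Hence $\log\omega\in L^1$. By \eqref{l3}, $|x_0|^2/\mu\le W_1\le W_2$, so $\log W_1$ and $\log W_2$ are integrable. Relations \eqref{omega} and \eqref{lf} give
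\begin{equation}\label{pu}
p|u|^2=\omega f/\mu,\qquad p\omega=\omega f/\mu+g .
\end{equation}
So $\log p$, $p|u|^2$ and $p\omega$ are integrable. The functions $x_0$, $\chi_1x_1$, $\chi_1x_2$ are bounded, while $|x_1|$ and $|\chi_2x_2|$ are at most a constant times $|u|$. Hence each $pW_i|x_i|^2$ is at most a constant times $p\omega+p|u|^2$.
\end{proof}

Put $L=\max(N+1,M)$. The functions $x_i$ and the right sides of \eqref{l0}--\eqref{l2} belong to $z^{-L}\cN$. By Lemma~\ref{lem-poly},
\begin{equation}\label{y}
y_i=[p]\,[W_i]\,x_i,\qquad i=0,1,2,
\end{equation}
are trigonometric polynomials of degree at most $L$. This holds however irregular the functions $f_\pm$ are.

It remains to express everything through the $y_i$. By \eqref{rec}, $a^2|u|^2=a|x_1|^2+c_2|x_2|^2$. Multiplying by $p$ and using \eqref{pu}, we obtain $f=\Psi(\omega)$, where
\begin{equation}\label{Psi}
\Psi(x)=\frac{\mu}{ax}\left(\frac{|y_1|^2}{xc_1+q}+\frac{c_2|y_2|^2}{a(xc_1+\mu c_2)}\right).
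\end{equation}
We set $\Psi(x)=\infty$ if $x=0$ or $xc_1+q\le0$, and $\Psi(\infty)=0$. At almost every frequency $\Psi$ is nonincreasing on $[0,\infty]$ and strictly decreasing where it is finite. By \eqref{thr}, $f=f_+\le\Psi(\nu)$ where $\omega>\nu$, and $f=f_-\ge\Psi(\nu)$ where $\omega<\nu$. Elsewhere $f=\Psi(\nu)$.

The unknown factor $[p]$ is eliminated by the second identity in \eqref{rec}, which reads
\[
q\,[p]=\chi_2y_0/[W_0]-\chi_1y_1/[W_1].
\]
Finally, the sets in \eqref{Z} are finite. Indeed, if $F_s\neq0$, then the trigonometric polynomial $\nu c_1+q\ge W_1$ is positive a.e. We have proved the main theorem.

\begin{thm}\label{thm-main}
Consider Problem I or II under condition \eqref{ass}, with any $T$, $\chi$ and $A_N\xi$. Suppose that the minimax spectral characteristic is not zero, and let $\bF$ be a least favourable measure. Then the singular part of $\bF$ consists of at most finitely many spectral lines. There exist $\mu>0$, $\nu\in[0,\infty]$ and trigonometric polynomials $y_0,y_1$ (scalar) and $y_2$ (with values in $\mathbb C^T$), of degree at most $\max(N+1,M)$, with the following properties.
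\begin{enumerate}
\item The trace of the least favourable density of $X$ is
\begin{equation}\label{clip}
f=\min\big\{f_+,\ \max\{f_-,\Psi(\nu)\}\big\},
\end{equation}
where $\Psi$ is given by \eqref{Psi} and $q=\mu c_2-a$.
\item At almost every frequency $\omega$ is the only root of $\Psi(\omega)=f$, which is an algebraic equation of degree at most three. The minimax error is $V=\mu Q+S(\omega)$.
\item If $q\not\equiv0$, the minimax filter is
\begin{equation}\label{filter}
u=\frac qa\cdot\frac{y_1A/[W_1]+\chi_2y_2/[W_2]}{\chi_2y_0/[W_0]-\chi_1y_1/[W_1]},\qquad v=\frac{A-\chi_1u}{\chi_2},
\end{equation}
with the weights \eqref{weights}. The condition $q\not\equiv0$ holds whenever $|A|/|\chi_2|$ is not constant.
\item The least favourable joint density, including the cross-spectrum, is the rank one matrix \eqref{lf}.
\end{enumerate}
\end{thm}

When item 3 applies, $V$ is therefore the minimum of $J$ over the filters of the form \eqref{filter}, a family with $O(T(N+M+1))$ parameters. The converse part of Theorem~\ref{thm-saddle} gives a sufficient condition for a member of this family to be the solution. In the classes $\cD_\varepsilon$ and $\cD_{1\delta}$, formula \eqref{clip} reads $f=\max\{(1-\varepsilon)f_1,\Psi(\nu)\}$ and $f=\max\{f_1,\Psi(\nu)\}$. For $T=1$ we have $y_2=0$, and \eqref{l3} gives the quadratic equation
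\begin{equation}\label{quad}
f\,\omega\,(\omega c_1+q)=|y_0|^2 .
\end{equation}

\subsection{Forecasting of a single value}

Consider Problem I for one coordinate of $\xi(N)$, so that $A$ is a constant unit vector. Discarding the components of $u$ and $v$ orthogonal to $A$ does not increase $J$. By uniqueness we may therefore assume that $T=1$ and $A=1$. Then $|v|=|h|$ and $\chi u=1-h$.

Suppose that the sequence is non-stationary in the sense that
\begin{equation}\label{nonst}
\int f_-/c=\infty .
\end{equation}
Then $h\not\equiv0$ and $\mu\ge\mu_0=1$. In fact $\mu>1$, because for $\mu=1$ we would have
\[
\frac fc=p\omega\,\frac{(1-|h|^2)^2}{|1-h|^2}\le4p\omega\in L^1 .
\]
So the sets \eqref{Z} are empty.

For any $\mu>0$, $\mu\ne1$, make the substitution
\begin{equation}\label{mob}
b=\frac{\sqrt\mu\,(1-h)}{\mu-h},\qquad h=\frac{\sqrt\mu\,(1-\sqrt\mu\,b)}{\sqrt\mu-b}.
\end{equation}
The identity $|\mu-h|^2-\mu|1-h|^2=(\mu-1)(\mu-|h|^2)$ gives
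\begin{equation}\label{cb}
c\,\omega=\frac{\mu-1}{e^{2t}-1},\qquad\text{where } |b|=e^{-t}.
\end{equation}
For $\mu>1$, the substitution maps the functions $h\in z^nH^\infty$ with $|h|^2\le\mu$ one-to-one onto the functions $b\in H^\infty$ with $|b|\le1$ and $b=\mu^{-1/2}+O(z^n)$.

Return to the minimizer. We have $x_0\in z^{-n}\cN$ and $\psi\cdot u\in z\cN$. By Lemma~\ref{lem-poly}, $R=|y_0|^2/(\mu-1)^2$ is a nonzero trigonometric polynomial of degree at most $N$. Denote the threshold in \eqref{thr} by $(\mu-1)\nu$. Then \eqref{thr}, \eqref{quad} and \eqref{cb} give
\begin{equation}\label{ft}
f=\min\Big\{f_+,\ \max\Big\{f_-,\frac{R}{\nu(1+\nu c)}\Big\}\Big\},\qquad t=\arsinh\sqrt{\frac f{4cR}} .
\end{equation}

Now let $R\ge0$ be any nonzero trigonometric polynomial of degree at most $N$. Let $\nu\in[0,\infty]$, with $\nu>0$ if $f_+\equiv\infty$. The function $t$ defined by \eqref{ft} is positive and integrable. Put
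\begin{equation}\label{s}
\Gamma=[e^{2t}]=\sum_{j\ge0}\Gamma_jz^j,\qquad s=\big\|(\Gamma_{i-j})_{i,j=0}^N\big\|\ge\Gamma_0>1,
\end{equation}
where $\Gamma_j=0$ for $j<0$ and $\|\cdot\|$ is the operator norm. By the Carath\'eodory--Fej\'er theorem (see \cite{Sar}), $s$ is the least $H^\infty$ norm of a function of the form $\Gamma+O(z^n)$. This norm is attained by a unique function $s\beta$, where $\beta$ is a Blaschke product of degree at most $N$.

Taking $\mu=s^2$ and $b=\beta/\Gamma$ in \eqref{mob}, we obtain a filter with
\begin{equation}\label{JR}
J=Qs^2+(s^2-1)\,S\Big(\frac1{c\,(e^{2t}-1)}\Big).
\end{equation}
So \eqref{JR} is at least $V$ for every pair $(R,\nu)$. For the pair that comes from the minimizer, the function $\sqrt\mu\,b\,\Gamma\in\cN$ has modulus $\sqrt\mu$ on $\TT$ and equals $\Gamma+O(z^n)$. Hence $s^2\le\mu$. Expression \eqref{JR} increases with $s$, and by \eqref{cb} it equals $V$ when $s^2$ is replaced by $\mu$. So this pair attains $V$, and we arrive at the next theorem.

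\begin{thm}\label{thm-point}
Consider Problem I for one coordinate of $\xi(N)$, and assume \eqref{ass} and \eqref{nonst}. Then every least favourable measure is absolutely continuous. The minimax error is the minimum of \eqref{JR} over the pairs $(R,\nu)$ described above, with $t$ and $s$ given by \eqref{ft} and \eqref{s}. For any minimizing pair, the minimax spectral characteristic is
\[
h=\frac{s(\Gamma-s\beta)}{s\Gamma-\beta}\,A .
\]
In particular, if $f_-=f_+=f$, then
\[
V=\min_R\Big\{Qs^2+(s^2-1)\int R\,(1-e^{-2t})\Big\},\qquad t=\arsinh\sqrt{\frac f{4cR}} .
\]
\end{thm}

\subsection{One-step forecasting with a known spectral density}

Consider Problem I with $T=1$, $N=0$, $A=1$ and $f_-=f_+=f$. Put $\varphi=f/c$. We treat two cases together. In the non-stationary case $\int\varphi=\infty$, and we take $\theta>0$. In the stationary case $\chi=1$ and $\varphi$ is not constant, and we take any real $\theta\ne0$. Put
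\[
t=\arsinh(\theta\sqrt\varphi),\qquad \mu=\mu(\theta)=e^{2\int t},\qquad K=\frac1{4\theta^2}\int(1-e^{-2t}).
\]
The map $\theta\mapsto\mu(\theta)$ is increasing. It takes $(0,\infty)$ onto $(1,\infty)$ and $(-\infty,0)$ onto $(0,1)$. Let $J_0(\mu)=\inf_w\int\omega f$. This function is convex, and $V=\min_{\mu\ge\mu_0}\{\mu Q+J_0(\mu)\}$.

\begin{lema}\label{lem-J0}
We have $J_0(\mu(\theta))=(\mu-1)K$. The infimum is attained at $b=1/[e^{2t}]$ in \eqref{mob}.
\end{lema}

\begin{proof}
Consider a filter with $\int\omega f<\infty$ and write $|b|=e^{-\tau}$. If $\mu>1$, then $b$ lies in the unit ball of $H^\infty$. If $\mu<1$, then $1/b$ does. In both cases $b(0)=\mu^{-1/2}$. So $\tau$ has the sign of $\mu-1$, and Jensen's inequality gives $(\mu-1)\int(\tau-t)\le0$.

The function $x\mapsto\varphi(\mu-1)/(e^{2x}-1)$ is convex on the half-line where $x$ has the sign of $\mu-1$. Its derivative at $x=t$ is
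\[
-\frac{(\mu-1)\varphi}{2\sinh^2t}=-\frac{\mu-1}{2\theta^2},
\]
which does not depend on the frequency. Therefore, by \eqref{cb},
\[
\int\omega f\ge\int\frac{(\mu-1)\varphi}{e^{2t}-1}-\frac{\mu-1}{2\theta^2}\int(\tau-t)\ge(\mu-1)K .
\]
For $b=1/[e^{2t}]$, formula \eqref{mob} gives $h\in zH^\infty$ with $|h|^2<\mu$ a.e., and equality holds.
\end{proof}

Denote the right side of \eqref{headQ} by $Q(\theta)$. It is positive, because $t$ is not constant. Since $\theta\,\partial t/\partial\theta=\tanh t$ and $1-e^{-2t}=(1+e^{-2t})\tanh t$, differentiation gives
\[
\theta\,\frac{d\mu}{d\theta}=2\mu\int\tanh t,\qquad
\theta\,\frac{dK}{d\theta}=-\frac1{2\theta^2}\int\tanh t,\qquad
J_0'(\mu)=K-\frac{\mu-1}{4\theta^2\mu}=-Q(\theta).
\]
By convexity, $\mu(\theta)$ is optimal when $Q=Q(\theta)$. In that case
\[
V=Q+(\mu-1)(Q+K)=Q+\frac{(\mu-1)^2}{4\theta^2\mu}=Q+\frac1{\theta^2}\sinh^2\Big(\int t\Big).
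\]
The function $Q(\theta)$ is nonincreasing by convexity. It is strictly decreasing because the optimal $\mu$ is unique.

It remains to find the range of $Q(\theta)$. For $\theta>0$ we have $Q(\theta)\le1/(4\theta^2)$, so $Q(+\infty)=0$. In the non-stationary case the optimal $\mu$ exceeds $1$ for every $Q>0$, so every $Q>0$ is attained.

In the stationary case, the function $e^{-2t}-1+2t$ is at most a constant times $\theta^2\varphi$. By dominated convergence, as $\theta\to0$,
\[
Q(\theta)\to\frac12\Big(\int\varphi-\Big(\int\sqrt\varphi\Big)^2\Big),\qquad \frac1\theta\int t\to\int\sqrt\varphi .
\]
Since $V$ is concave and hence continuous in $Q>0$, the formulas extend to $\theta=0$ by continuity. As $|\theta|\to\infty$, the function $e^{2|t|}/(4\theta^2)$ decreases to $\varphi$. So for $\theta\to-\infty$ we get $Q(\theta)\to\int\varphi-\exp\int\log\varphi$ and $V\to\int\varphi$. The error $V$ is nondecreasing in $Q$ and never exceeds $\int\varphi$, the error of the zero forecast. This completes the proof of the following theorem.

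\begin{thm}\label{thm-one}
Let the scalar sequence $\chi(B)\xi$ have a known spectral density $f$ with $\log f\in L^1$, and put $\varphi=f/|\chi|^2$. Let $\eta$ be jointly stationary with $\chi(B)\xi$, with $\mathsf E|\eta(0)|^2\le Q$, and otherwise arbitrary. Let $V$ be the minimax error of forecasting $\xi(0)$ from $\xi(j)+\eta(j)$, $j\le-1$.
\begin{enumerate}
\item If $\int\varphi=\infty$, then for every $Q>0$ equation \eqref{headQ} has exactly one root $\theta>0$, and $V$ is given by \eqref{head}.
\item Let $\chi=1$ and $Q_*=\int f-\exp\int\log f>0$. For $0<Q<Q_*$, equation \eqref{headQ} has exactly one real root $\theta$, and $V$ is given by \eqref{head}; at $\theta=0$ both formulas are understood as limits. For $Q\ge Q_*$ we have $V=\int f$.
\end{enumerate}
If the root $\theta$ is not zero, the minimax spectral characteristic is
\[
h=\frac{s(\Gamma-s)}{s\Gamma-1},\qquad
\Gamma(z)=\exp\int\frac{\tau+z}{\tau-z}\,t(\tau)\,dm(\tau),\qquad s=\Gamma(0).
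\]
\end{thm}

For seasonal long memory models, the formula shows that the effect of a large cointegration error changes at the order of integration one. Below, $\asymp$ means that the ratio of the two sides lies between positive constants.

\begin{nas}\label{cor-large}
In Theorem~\ref{thm-one}, let $\varphi\asymp\prod_j|z-z_j|^{-2\delta_j}$ for finitely many distinct points $z_j\in\TT$, and let $d=\max_j\delta_j\ge1/2$. Then, as $Q\to\infty$,
\[
V-Q\to\Big(\int\sqrt\varphi\Big)^2\ \text{ if }d<1,\qquad
V-Q\asymp\log^2Q\ \text{ if }d=1,\qquad
V-Q\asymp Q^{\frac{2d-2}{2d-1}}\ \text{ if }d>1 .
\]
\end{nas}

\begin{proof}
We have $\theta\downarrow0$, $\int t\to0$ and $t/\theta\uparrow\sqrt\varphi$. This proves the first statement. For $d\ge1$, split the integrals at the distance $\theta^{1/d}$ from the poles of highest order. This gives $\int t\asymp\theta\log(1/\theta)$ for $d=1$ and $\int t\asymp\theta^{1/d}$ for $d>1$. In both cases
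\[
\int(e^{-2t}-1+2t)\asymp\int\min(t,t^2)\asymp\theta^{1/d},\qquad \Big(\int t\Big)^2=o(\theta^{1/d}).
\]
Hence $Q\asymp\theta^{1/d-2}$ by \eqref{headQ}, and the other two statements follow from \eqref{head}.
\end{proof}

\begin{pry}
Let $\xi$ be a random walk, so that $\chi=1-z$ and $f=1$. Every finite forecast has $E(0)=1$ and $C(1)=1$. So if $\eta$ is known to be uncorrelated with $\xi$, the last observation $\zeta(-1)$ is a minimax forecast, and its error is $Q+1$. With an unknown cross-spectrum the largest error of this forecast is $Q+2\sqrt Q+1$. On the other hand, $\int t\sim\pi^{-1}\theta\log(1/\theta)$ and $Q\asymp1/\theta$. So the forecast of Theorem~\ref{thm-one} guarantees the error $Q+(1+o(1))\pi^{-2}\log^2Q$ as $Q\to\infty$.
\end{pry}

\section{Conclusions}

We have studied robust forecasting of cointegrated sequences with periodically stationary seasonal increments without assuming that the cointegration error is uncorrelated with the increments. One of these two sequences has bounded power. The trace of the spectral density of the other lies in a strip whose lower bound has an integrable logarithm. The game then has a value and a unique minimax spectral characteristic.

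If this characteristic is not zero, the nonlinear Wiener--Hopf equation of the game splits into three equations with scalar weights. The least favourable trace is a rational function cut off at the bounds of the strip. Unless $q\equiv0$, the filter is given by \eqref{filter}. For a general functional the result contains finitely many constants, which we have not computed explicitly. For a single value of a non-stationary sequence in Problem I they are found by minimizing \eqref{JR}. For one step and a known density they reduce to the root of one monotone equation.

Two cases are not covered. The first is that both marginal densities are restricted by more than their power. The second is that $T>1$ and the restrictions concern the whole spectral matrices or their individual entries.

\end{document}
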